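# Approximating Generalized Flows in Randomized Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized parallel approximation scheme for the generalized maximum flow problem. Let $L$ be the input length and $L'=L+\log\xi^{-1}$. The scheme finds a feasible flow with at least $1-\xi$ times the optimum value, using $\mathrm{poly}(L')$ work and $\log\xi^{-1}\cdot\mathrm{polylog}(L')$ depth. Capacities and gains are arbitrary binary rationals, and flow-generating cycles are allowed. The main tool is *gain-magnification*, which replaces cycles of huge capacity and nearly unit gain by cycles of polynomial capacity. The scheme is a deterministic reduction to bipartite matching, and for $\xi$ given in unary the two problems are NC-equivalent. The method also handles a budget on nonnegative arc costs. It solves feasible linear programs with bounded variables and two nonzeros per column to additive error $\varepsilon$ in the objective and constraints, in depth $\log(W/\varepsilon)$ times a polylogarithm, where $W$ bounds the data.

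## 1 Introduction

A generalized network multiplies the flow on each arc by a *gain factor*. The generalized maximum flow problem asks how much flow can reach a sink, given arc capacities and initial supplies. A flow is *$\xi$-optimal* if its value is at least $1-\xi$ times the optimum. This paper asks whether such a flow can be found in polylogarithmic parallel time.

The sequential problem is well understood. Truemper [24] related it to minimum cost flow, and Goldberg, Plotkin and Tardos [8] gave polynomial combinatorial algorithms. Approximation schemes are due to Cohen and Megiddo [3], Radzik [19], Tardos and Wayne [23], and Fleischer and Wayne [7]. Strongly polynomial algorithms are known both without costs [25, 18] and with them [4]. Interior-point methods [5, 12, 26] give the best published bounds for high accuracy. All of these algorithms have polynomially many sequential iterations. For example, the method of [12] takes about $\sqrt n$.

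For ordinary flows much more is known in parallel. Exact maximum flow is P-complete [9], but it is in RNC for unary capacities [13, 16]. Serna and Spirakis [21] deduced an RNC approximation scheme for binary capacities, which is the closest predecessor of our result. General linear programs are P-hard to approximate [20]. Explicit packing programs can be approximated in parallel [14], but the packing formulation of generalized flow has exponentially many variables. Systems with two variables per inequality can be solved in polylogarithmic depth with quasi-polynomial work [15]. That result covers generalized shortest paths, but not capacitated flows. We know of no earlier polylogarithmic-depth algorithm for generalized maximum flow, even for a constant factor.

Our starting point is the framework of Tardos and Wayne [23]. They round the gains, solve the rounded problem, and repeat in the residual network, a process they call *error-scaling*. Error-scaling suits parallel computation, since it needs only $O(\log\xi^{-1})$ rounds. The obstacle is the rounding, which is valid only after all flow-generating cycles have been canceled. Such cycles appear in residual networks even when the input has none. They cannot be rounded away, because a cycle of gain $1+2^{-k}$ and capacity $2^k$ may supply the entire optimum.

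We magnify these gains instead of rounding them. If a cycle's deviation from unit gain is multiplied by $\mu$ and its flow is divided by $\mu$, it generates the same excess. We make one copy of the network for each scale $\mu$ and join the copies by arcs of small capacity. The resulting network has polynomially bounded data, and one minimum cut computation in it recovers about an eighth of the optimum.

Our main result, Theorem 5, halves the duality gap of a generalized flow problem with arbitrary costs in randomized polylogarithmic depth. It assumes that every node can be supplied and drained, which is easily arranged in our applications. The depth is polylogarithmic in the *length* of the numbers, so exponentially large capacities and gains exponentially close to one are allowed. Theorems 6–8 apply this to maximum flow, to maximum flow under a budget, and to linear programs with two nonzeros per column. Section 8 shows that the use of matching is necessary, and that the dependence on $\xi$ cannot be made polylogarithmic in $\log\xi^{-1}$ unless P has efficient randomized parallel algorithms. The work bound is a polynomial of high degree, which we have not tried to reduce.

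## 2 Preliminaries

### 2.1 Generalized Networks

It is convenient to work with circulations and profits. A *network* $N$ has $n$ nodes, $m$ arcs, and an additional *ground* node $0$ at which flow need not be conserved. An arc $e=(v,w)$ has a capacity $u_e>0$, a profit $c_e$ of either sign, and a nonzero column
$$A_e=\beta_e\mathbf 1_w-\alpha_e\mathbf 1_v ,\qquad \mathbf 1_0=0 .$$
If neither end is the ground, then $\alpha_e,\beta_e>0$ and the gain is $\beta_e/\alpha_e$. A *source arc* has $v=0$ and $\alpha_e=0$. A *drain arc* has $w=0$ and $\beta_e=0$. Parallel arcs are allowed, and a loop is treated as a source or drain arc. The *size* $L$ is the total binary length of the rational data.

A *circulation* is a vector $x$ with $0\le x\le u$ and $Ax=0$. Let $\mathrm{OPT}(N)\ge0$ be the maximum of $c\cdot x$ over circulations.

A *supply route* for $v$ is a vector $z\ge0$ with $Az=\mathbf 1_v$. A *drain route* has $Az=-\mathbf 1_v$ instead. Routes ignore capacities. The network is *open* if every node has routes of both kinds. In that case $n\le m$.

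### 2.2 Optimality Conditions

A *potential* is a vector $y$ on the nodes, with $y_0=0$. Write $t^+=\max(t,0)$ and $t^-=(-t)^+$, and put
$$c^y_e=c_e+A_e\cdot y,\qquad \Phi(y)=\sum_e u_e(c^y_e)^+ .$$
Linear programming duality gives $\mathrm{OPT}(N)=\min_y\Phi(y)$. The *gap* of a circulation $x$ and a potential $y$ is
$$\Phi(y)-c\cdot x=\sum_e\big[(u_e-x_e)(c^y_e)^++x_e(c^y_e)^-\big].\tag{1}$$

### 2.3 Residual and Relabeled Networks

The *residual network* $N_{x,y}$ has two arcs for each $e$. One has column $A_e$, capacity $u_e-x_e$ and profit $c_e^y$. The other has column $-A_e$, capacity $x_e$ and profit $-c_e^y$. Arcs of capacity zero are omitted.

The optimum of $N_{x,y}$ is $\mathrm{OPT}(N)-c\cdot x$. By (1), its dual function at $y'$ equals $\Phi(y+y')-c\cdot x$. If $N$ is open, so is $N_{x,y}$: for a route $z$ and small $\theta>0$, the vector $\theta z-x$ is a residual flow with imbalance $\theta Az$.

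To *relabel* is to multiply rows of $A$ by positive numbers and to change the unit of flow on each arc. This gives an equivalent problem.

### 2.4 Parallel Computation

A procedure is *fast* if it is deterministic and has polynomial work and polylogarithmic depth. Rational arithmetic, iterated sums and products, strong components, and shortest paths by repeated squaring are all fast.

A *cut call* finds a minimum $s$–$t$ cut in a directed graph whose integer capacities are written in unary.

**Theorem 1** ([2, 13, 16]). *The value of such a cut reduces, by a fast procedure, to the size of a maximum bipartite matching. That size can be computed in RNC.*

The cut itself is obtained from values. A vertex lies in the smallest optimal source side exactly when joining it to $t$ by an arc of infinite capacity raises the value. Independent repetition makes the error probability of all calls exponentially small. Cut calls are our only use of randomness.

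## 3 Choosing the Labels

### 3.1 Cheap Routes

We first find approximate generalized shortest paths, together with a potential that certifies them. The proof combines repeated squaring, as in [15], with the rounding of one criterion in bicriteria shortest paths [27].

**Lemma 1.** *Let $r>0$ be a vector of arc costs. A fast procedure determines which nodes have supply routes. If all do, it finds supply routes $z^v$ that use no drain arcs, and a vector $\omega>0$, such that*
$$A^{\top}\omega\le 2n\,r,\qquad r\cdot z^v\le 2n\,\omega_v\quad\text{for all }v .$$

*Proof.* Drain arcs satisfy the first inequality automatically. Scale all other arcs so that $\beta_e=1$. For a walk $W$, let $r(W)$ be the cost of delivering one unit along $W$, and let $\alpha(W)$ be the amount this consumes at the start of $W$. If $W'$ is followed by $W$, then
$$\alpha(W'W)=\alpha(W')\alpha(W),\qquad r(W'W)=r(W)+\alpha(W)r(W').\tag{2}$$

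Let $\rho_v>0$ be the least cost of a supply route for $v$, and take a basic optimal route. Trace its support backward from $v$ until the ground is reached or a node repeats. By linear independence of the support, the route is one of the following:

- a simple path $W$ from the ground, of cost $r(W)$;
- a cycle $C$ with $\alpha(C)<1$ followed by a possibly empty path $W$, of cost $r(W)+\alpha(W)r(C)/(1-\alpha(C))$.

The same formulas define routes for arbitrary walks and closed walks.

We build lists of walks, starting with the single arcs and the empty walks. In each round, concatenate all compatible pairs. Then, for each pair of ends and each integer $k$, keep one walk of least $\alpha$ among those with $2^k\le r(W)<2^{k+1}$. Keep the empty walks as well.

By (2) and induction, after $i$ rounds every walk $W$ with at most $2^i$ arcs has a listed counterpart with the same ends, no larger $\alpha$, and cost at most $2^ir(W)$. We perform $\lceil\log_2 n\rceil$ rounds. Listed walks have fewer than $2n$ arcs, so only polynomially many values of $k$ occur. Trying all listed paths and cycles finds a route $z^v$ whenever one exists, and its cost $U_v$ satisfies $\rho_v\le U_v\le2n\rho_v$.

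The vector $U$ need not satisfy the first inequality, so we correct it. For each arc $e=(v,w)$ with $2nr_e<U_w$, impose the constraint
$$(1-2nr_e/U_w)\,\omega_w\le\alpha_e\omega_v .\tag{3}$$
The vector $\rho$ satisfies (3), because $\rho_w\le r_e+\alpha_e\rho_v$ and $2n\rho_w\ge U_w$. In particular, no such arc starts at the ground, and the multiplicative lengths $\alpha_e/(1-2nr_e/U_w)$ have product at least one around every cycle.

One shortest path computation therefore gives the greatest solution $\omega\le U$ of (3). It satisfies $\omega\ge\rho$, so $U_v\le2n\omega_v$. For a constrained arc, $\omega_w-\alpha_e\omega_v\le2nr_e\omega_w/U_w\le2nr_e$. For any other arc, $\omega_w\le U_w\le2nr_e$. ∎

Applying the lemma to $-A$ gives drain routes.

### 3.2 Normalized Networks

Define
$$r_e=1/u_e+|c_e|,\qquad \sigma_e=|\beta_e-\alpha_e|+|c_e|,\qquad P=26m^2 .$$

**Lemma 2.** *Let $N$ be open with $\Phi(0)\le1$. A fast procedure relabels $N$, and finds routes and a potential $\pi$, such that:*

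1. *$\max(\alpha_e,\beta_e)=1$ for every arc;*
2. *every node has a supply route and a drain route $z$, each with $r\cdot z\le2n$;*
3. *$|\beta_e-\alpha_e|\le8nr_e-A_e\cdot\pi$ for every arc;*
4. *every circulation $x$ with $c\cdot x\ge0$ has $\sigma\cdot x\le P$.*

*Proof.* Lemma 1, applied to $A$ and to $-A$, gives positive vectors $\omega^1,\omega^2$ with $A^\top\omega^1\le2nr$ and $-A^\top\omega^2\le2nr$. Multiply row $v$ by $\omega^1_v+\omega^2_v$, and scale the arcs to obtain (1). The routes of Lemma 1, rescaled, give (2).

In the new units $\omega^1+\omega^2$ is the all-ones vector, so $\beta_e-\alpha_e=A_e\cdot\omega^1+A_e\cdot\omega^2$. If $a\le K$ and $K\ge0$, then $|a|\le2K-a$. Apply this to $A_e\cdot\omega^1$ and to $-A_e\cdot\omega^2$. This gives (3) with $\pi=\omega^1-\omega^2$.

If $c\cdot x\ge0$, then $\sum_e|c_e|x_e\le2\Phi(0)\le2$, and so $r\cdot x\le m+2$. Since $Ax=0$, item (3) yields $\sigma\cdot x\le8n(m+2)+2\le P$. ∎

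We call such a network *normalized*. By item (2), any $x\ge0$ with $\|Ax\|_1\le\iota$ can be *repaired*: adding routes with total flow $q$ cancels the imbalance, and $r\cdot q\le2n\iota$. Hence $q\le2n\iota\,u$ and $|c\cdot q|\le2n\iota$.

### 3.3 Keeping the Numbers Short

**Lemma 3.** *Let $N$ be open of size $L$, and let $\theta>0$. A fast procedure replaces a circulation by one of size $\mathrm{poly}(L,\log(2+\theta^{-1}))$, losing at most $\theta$ in profit. A potential $y$ with $\Phi(y)\le2^{\mathrm{poly}(L)}$ can be shortened in the same way, raising $\Phi$ by at most $\theta$.*

*Proof.* Fix routes for $N$ by Lemma 1. Their $r$-costs are at most $2^{\mathrm{poly}(L)}$. Round $(1-2^{-p})x$ down to multiples of $2^{-2p}$, and cancel the imbalance with the routes. For $p\ge\mathrm{poly}(L)$ the added flow is at most $2^{-p}u$, so the result is a circulation. Its profit differs from that of $x$ by at most $2^{\mathrm{poly}(L)-p}$.

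For the potential, $A^\top y\le\max(1,\Phi(y))\,r$. Multiplying by the routes gives $\|y\|_\infty\le2^{\mathrm{poly}(L)}$. Round $y$ to multiples of $2^{-p}$. In both cases $p=\mathrm{poly}(L)+O(\log(2+\theta^{-1}))$ suffices. ∎

## 4 Bounded Networks

Networks with polynomially bounded data can be treated with known tools. We smooth the dual function [17], and then minimize it over a grid by the threshold encoding of [1, 11].

**Theorem 2.** *Let $H\ge\max(m,n)$ be an integer, and suppose $u_e\max(\alpha_e,\beta_e,|c_e|)\le H$ for all $e$. One cut call of size $\mathrm{poly}(H)$ yields a vector $0\le x\le u$ with*
$$\|Ax\|_1\le1/H,\qquad c\cdot x\ge\mathrm{OPT}(N)-1/H .$$
*The rest of the computation is fast when $H$ is counted in unary.*

*Proof.* Scale the arcs so that $u_e=1$. Put $\tau=H^{-2}$, $M=4H^3$, and
$$\Lambda(x,y)=c\cdot x-\tfrac\tau2\|x\|_2^2+y\cdot Ax,\qquad x\in[0,1]^m,\ y\in[-M,M]^n .$$
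Let $x^\circ$ maximize $f(x)=\min_y\Lambda(x,y)=c\cdot x-\frac\tau2\|x\|_2^2-M\|Ax\|_1$. Comparison with an optimal circulation gives $f(x^\circ)\ge\mathrm{OPT}(N)-\frac1{2H}$. Since $c\cdot x^\circ\le H^2$ and $\mathrm{OPT}(N)\ge 0$, we obtain
$$c\cdot x^\circ\ge\mathrm{OPT}(N)-\tfrac1{2H},\qquad\|Ax^\circ\|_1\le\tfrac1{2H}.$$

Let $\Psi(y)=\max_x\Lambda(x,y)$. The maximizer $x(y)$ is obtained by clipping each $c_e^y/\tau$ to $[0,1]$. The minimax theorem gives $\min\Psi=f(x^\circ)\le\Lambda(x^\circ,y)$ for every $y$. By strong concavity,
$$\tfrac\tau2\|x(y)-x^\circ\|_2^2\le\Psi(y)-\min\Psi .$$
If the right side is at most $\eta=H^{-7}/32$, then $\|x(y)-x^\circ\|_1\le1/(4H^2)$, and $x(y)$ is as required.

It remains to minimize $\Psi$ within $\eta$. We have
$$\Psi(y)=\sum_e\frac1\tau\int_0^\tau(c_e^y-s)^+\,ds .$$
Let $\delta=\eta/(6H^2)$. For all $a,b$, the number $(a-b)^+$ is within $\delta$ of $\delta\,|\{\theta\in\delta\mathbb Z:b<\theta\le a\}|$. Replace the integral by a sum as well. Then $\Psi(y)$ is within $2m\delta$ of $\delta^2/\tau$ times the number of triples $(e,s,\theta)$, with $e=(v,w)$, $s\in\delta\mathbb Z\cap[0,\tau)$ and $\theta\in\delta\mathbb Z$, for which
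$$\beta_ey_w\ge\theta+s-c_e\ \text{ is true}\quad\text{and}\quad\alpha_ey_v\ge\theta\ \text{ is false}.\tag{4}$$
Only $|\theta|\le H(M+1)$ can contribute. Restricting $y$ to multiples of $\delta$ raises the minimum of $\Psi$ by at most $2mH\delta$.

Create a vertex for each statement "$y_v\ge p$", where $p$ is a multiple of $\delta$ in $(-M,M]$. Let the source stand for *true* and the sink for *false*. Join "$y_v\ge p$" to "$y_v\ge p-\delta$" by an arc of infinite capacity. The source sides of finite cuts then correspond to the grid vectors $y$.

On the grid, each statement in (4) is equivalent to a vertex of this graph. For each triple, add a unit arc from its first statement to its second. The capacity of a cut is now the number of triples satisfying (4). A minimum cut therefore minimizes $\Psi$ within $4m\delta+2mH\delta\le\eta$. Infinite capacities can be replaced by one more than the number of triples. ∎

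## 5 Gain-Magnification

A normalized network need not be bounded, since its capacities may be exponential. However, item (4) of Lemma 2 shows that large flows occur only on arcs with nearly unit gain and nearly zero profit. Large flows therefore run around cycles. In this section we shrink those cycles.

### 5.1 The Magnified Network

Let $N$ be normalized, and let $1/\varepsilon$ be a positive integer. Put
$$R=2m,\qquad \ell=1+\lceil\log_2\max(1,\|u\|_\infty)\rceil,\qquad Q=40\,n\ell m^4P^2/\varepsilon .$$
For an arc $e=(v,w)$ with neither end at the ground, write $A_e=\partial_e+D_e$, where $\partial_e=\mathbf 1_w-\mathbf 1_v$. Then $\|D_e\|_1=|\beta_e-\alpha_e|$.

A *scale* is a number $\mu\in\{1,R,R^2,\dots\}$ with $\mu Q\le\|u\|_\infty$. There are at most $\ell$ scales. For each scale, consider the arcs with
$$u_e\ge\mu Q\qquad\text{and}\qquad\sigma_e\le P/(\mu Q).$$
These arcs have $\sigma_e\le1/2$, so none of them meets the ground. Let $E_\mu$ consist of those that lie on a directed cycle of such arcs.

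The *magnified network* $N'$ has three parts.

- The *base* is a copy of $N$ with capacities $\min(u_e,\,P/\sigma_e,\,2mQ)$, where $P/0=\infty$.
- For each scale, *layer $\mu$* has its own copy of the nodes. For each $e\in E_\mu$ it has an arc with column $\partial_e+\mu D_e$, profit $\mu c_e$ and capacity $\min(u_e/\mu,\,mRQ)$.
- *Links* join each node of each layer to its base copy, in both directions. They have unit gain, zero profit and capacity $P$.

In a layer arc both coefficients lie in $[1/2,1]$, and the profit is at most $1/2$ in absolute value. Hence $N'$ satisfies the hypothesis of Theorem 2 with $H=2m^2Q$, which is polynomial in $L$ and $1/\varepsilon$.

**Lemma 4.** $\mathrm{OPT}(N')\ge\mathrm{OPT}(N)$.

*Proof.* Let $x$ be optimal in $N$, so that $\sigma\cdot x\le P$. Let $x_F$ be its restriction to the arcs with $\sigma_e<1$. None of these arcs meets the ground, and every other arc has $\|A_e\|_1\le2\sigma_e$. Since $Ax=0$, we get $\|\partial x_F\|_1\le2P$. As an ordinary flow, $x_F$ thus decomposes into paths of total amount at most $P$ and at most $m$ cycles.

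Assign each cycle of amount $f\ge Q$ to the scale with $\mu Q\le f<R\mu Q$. Its arcs have $u_e\ge f$ and $\sigma_e\le P/f$, so they belong to $E_\mu$. Let $x^\mu$ be the sum of the cycles assigned to $\mu$, and place $x^\mu/\mu$ in layer $\mu$. This respects the capacities and earns profit $c\cdot x^\mu$.

Since $\partial x^\mu=0$, the imbalance in the layer is $Dx^\mu=Ax^\mu$. Its norm is at most $P$, so the links can carry it to the base. Place the remainder of $x$ in the base. On each arc the remainder is at most $u_e$, at most $P/\sigma_e$, and at most $P+mQ\le2mQ$. The result is a circulation of $N'$ with profit $c\cdot x$. ∎

The converse holds up to a constant factor in the capacities. Two facts are used. The links are much too small to disturb a layer's cycles, and each arc is heavily used by only two scales.

**Lemma 5.** *Let $x'$ satisfy the capacities of $N'$ and have total imbalance at most $1/H$. A fast procedure finds $0\le\tilde x\le7u$ in $N$ such that*
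$$\|A\tilde x\|_1\le\frac1H+\frac{\varepsilon}{10n},\qquad c\cdot\tilde x\ge\mathrm{profit}(x')-\frac{\varepsilon}{10n}.$$

*Proof.* Fix a scale $\mu$. Let $z$ be the flow of $x'$ in that layer, let $t$ be the net flow on the links from the layer to the base, and let $d=(\partial+\mu D)z-t$ be the imbalance in the layer. Then
$$\|\mu Dz\|_1\le m\cdot\frac PQ\cdot mRQ=2m^3P,\qquad \|\partial z\|_1\le2m^3P+nP+1\le4m^3P .$$

Every arc of $E_\mu$ lies within a strong component of $E_\mu$, so $\partial z$ sums to zero on each component. Route along paths to and from one root per component. This gives a flow $q\ge0$ on $E_\mu$ with
$$\partial q=-(\mu-1)\,\partial z,\qquad q_e\le4m^3P\mu .$$
It follows that
$$A(\mu z+q)=\partial z+\mu Dz+Dq=t+d+Dq,$$
$$\|Dq\|_1+|c\cdot q|\le\sigma\cdot q\le\frac{4m^4P^2}{Q}=\frac{\varepsilon}{10n\ell}.$$

Let $\tilde x$ be the base flow of $x'$ plus the sum of $\mu z+q$ over all scales. The terms $t$ replace the link flows at the base, so the bounds on imbalance and profit follow by summing.

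For the capacities, note that $q_e\le\mu Q\le u_e$. Scale $\mu$ therefore contributes at most $2\min(u_e,\,mR\mu Q)$ to arc $e$. Let $\mu^*$ be the largest scale with $\mu^*Q\le u_e$. The scales $\mu^*$ and $\mu^*/R$ contribute at most $2u_e$ each. All smaller scales together contribute at most $4mQ\mu^*/R\le2u_e$. The base contributes at most $u_e$. ∎

### 5.2 Magnified Cut (MC)

Algorithm MC solves the magnified network and brings the solution back. It is shown in Figure 1.

```
Input:  open network N, bound Δ ≥ Φ(0), error parameter ε
Output: circulation x
  Divide the profits by Δ and normalize N              {Lemma 2}
  Build the magnified network N'
  x' ← approximate optimum of N' from one cut call     {Theorem 2}
  x~ ← the flow in N obtained from x'                  {Lemma 5}
  Repair the imbalance of x~ and return x ← x~/8
```
Figure 1: MC$(N,\Delta,\varepsilon)$

**Theorem 3.** *If $N$ is open and $\Phi(0)\le\Delta$, Algorithm MC finds a circulation of profit at least $(\mathrm{OPT}(N)-\varepsilon\Delta)/8$. It makes one cut call. Its work and the size of the call are $\mathrm{poly}(L/\varepsilon)$, and its depth outside the call is $\mathrm{polylog}(L/\varepsilon)$.*

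*Proof.* Take $\Delta=1$, and note that $1/H\le\varepsilon/(10n)$. By Theorem 2 and Lemmas 4 and 5, the flow $\tilde x$ has imbalance at most $\varepsilon/(5n)$ and profit at least $\mathrm{OPT}(N)-\varepsilon/5$. The repair adds at most $u$ to the flow and loses at most $2\varepsilon/5$ in profit. The repaired flow is at most $8u$. ∎

## 6 Error-Scaling

### 6.1 Iterated Magnified Cut (IMC)

We first apply the error-scaling of [19, 23]. Algorithm IMC starts from $x=0$. In each round it adds the output of MC$(N_{x,0},\Delta,\varepsilon/4)$ to $x$, and shortens the result by Lemma 3 with $\theta=\varepsilon\Delta/32$. A round that would lower the profit is discarded.

**Theorem 4.** *If $N$ is open and $\Phi(0)\le\Delta$, then $O(\log(2/\varepsilon))$ rounds of IMC find a circulation of nonnegative profit within $\varepsilon\Delta$ of optimal. Each round has the resource bounds of Theorem 3.*

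*Proof.* Since $c\cdot x\ge0$, the dual function of $N_{x,0}$ is at most $\Delta$ at zero, so MC applies. A round reduces the distance $g$ from optimality to at most $\frac78g+\varepsilon\Delta/16$. Initially $g\le\Delta$, and the fixed point of this recurrence is $\varepsilon\Delta/2$. Lemma 3 keeps all sizes polynomial. ∎

### 6.2 Recovering a Potential

The work of IMC is polynomial in $1/\varepsilon$, because the bound $\Delta$ never improves. To improve it we need a better potential. A potential that is accurate in each coordinate is not enough, since exponential capacities amplify its errors. We therefore estimate a good potential and then correct the estimate.

**Lemma 6.** *Let $N$ be open with $\Phi(0)\le\Delta$ and $\mathrm{OPT}(N)\le\lambda\Delta$, where $1/\lambda\ge2$ is an integer. One run of IMC, with $\varepsilon=1/\mathrm{poly}(m/\lambda)$ on a network with $\mathrm{poly}(m/\lambda)$ arcs, yields a potential $y$ with $\Phi(y)\le3m\lambda\Delta$. The rest of the computation is fast when $1/\lambda$ is counted in unary.*

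*Proof.* Take $\Delta=1$ and normalize $N$. Any $y$ with $\Phi(y)\le1$ satisfies $A^\top y\le r$. Multiplying by the routes gives $\|y\|_\infty\le2n$.

*Estimation.* Put $\delta=\lambda/(192n)$ and $\kappa=\lambda\delta/(4n^3)$. For each node $v$ and each $p\in\{\delta,2\delta,\dots,2n\}$, add a source arc and a drain arc at $v$, each with unit coefficient, profit $-p$ and capacity $\kappa$. Their reduced profits are $y_v-p$ and $-y_v-p$.

The new arcs leave $\Phi(0)$ unchanged. At an optimal potential of $N$ they add at most $4n^3\kappa/\delta=\lambda$. So an optimal potential $y^\circ$ of the enlarged network satisfies $\Phi(y^\circ)\le2\lambda$ in $N$, and hence $\|y^\circ\|_\infty\le2n$.

Run IMC on the enlarged network to within $\kappa\delta$ of its optimum. Let $\hat y_v$ be $\delta/\kappa$ times the net flow into $v$ on the new arcs. If exactly the new arcs of positive reduced profit at $y^\circ$ were saturated, and the others empty, then $\hat y_v$ would be within $\delta$ of $y_v^\circ$. By (1), the arcs whose reduced profit is at least $\delta$ in absolute value deviate from this pattern by at most $\kappa$ in total. There are at most two other new arcs at $v$. Thus $\|\hat y-y^\circ\|_\infty\le4\delta$.

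*Correction.* Consider the following difference constraints, with $s_0=0$:
$$|s_v|\le4\delta,\qquad s_w-s_v\le\frac{2\lambda}{u_e}-c_e^{\hat y}+4\delta|\beta_e-\alpha_e|\quad\text{for each }e=(v,w).$$
Whenever $\|s\|_\infty\le4\delta$, the numbers $A_e\cdot s$ and $s_w-s_v$ differ by at most $4\delta|\beta_e-\alpha_e|$. Since $c_e^{y^\circ}\le2\lambda/u_e$, the vector $y^\circ-\hat y$ solves the system. So we can find a solution $s$ by shortest paths, and it satisfies
$$c_e^{\hat y+s}\le2\lambda/u_e+8\delta|\beta_e-\alpha_e| .$$

Put $y'=\hat y+s+8\delta\pi$ and $\theta=64n\delta=\lambda/3$. Item (3) of Lemma 2 gives $c_e^{y'}\le2\lambda/u_e+\theta r_e$. Finally let $y=y'/(1+\theta)$. Since $c_e+r_e=1/u_e+2c_e^+\le3/u_e$, we obtain
$$(1+\theta)\,c_e^y=\theta c_e+c_e^{y'}\le\frac{2\lambda+3\theta}{u_e}=\frac{3\lambda}{u_e}.$$
Summing over the arcs gives $\Phi(y)\le3m\lambda$. ∎

### 6.3 Primal-Dual Magnified Cut (PDMC)

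Algorithm PDMC alternates the two improvements. It is shown in Figure 2.

```
Input:  open network N, circulation x, potential y, error parameter ξ
Output: circulation x and potential y
  Δ ← Φ(y) − c·x;  λ ← 1/(24m)
  repeat ⌈log₂(1/ξ)⌉ times                             {stop at once if Δ = 0}
    x ← x + IMC(N_{x,y}, Δ, λ)                         {Theorem 4}
    y ← y + the potential found in the new N_{x,y}     {Lemma 6}
    Shorten x and y in N with θ = Δ/8                  {Lemma 3}
    Δ ← Δ/2
```
Figure 2: PDMC$(N,x,y,\xi)$

**Theorem 5.** *Let $N$ be an open network, and let a circulation and a potential with gap $\Delta$ be given, all of total size $L$. Let $0<\xi\le1/2$ and $L'=L+\log\xi^{-1}$. Algorithm PDMC finds a circulation and a potential with gap at most $\xi\Delta$. It is deterministic apart from $O(\log m\log\xi^{-1})$ cut calls of size $\mathrm{poly}(L')$. With high probability it succeeds using $\mathrm{poly}(L')$ work and $\log\xi^{-1}\cdot\mathrm{polylog}(L')$ depth.*

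*Proof.* We show that the gap is at most the current $\Delta$ at the start of each phase. If it is, then $N_{x,y}$ is open, has at most $2m$ arcs, and has dual value at most $\Delta$ at zero. After IMC these properties still hold, and the residual optimum is at most $\lambda\Delta$. Lemma 6 then reduces the gap to $6m\lambda\Delta=\Delta/4$. Shortening adds at most $\Delta/4$.

Each phase begins with numbers of size $\mathrm{poly}(L')$, by Lemma 3. All error parameters within a phase are inverse polynomials in $m$. A phase therefore makes $O(\log m)$ cut calls and has depth $\mathrm{polylog}(L')$, by Theorems 1 and 4. ∎

## 7 Applications

### 7.1 Generalized Maximum Flow

An instance has a sink $t$, capacities, positive gains, and nonnegative initial excesses, all rational and written in binary. As in [23], a flow must respect the capacities and leave no node with negative excess. Its value is the excess at $t$.

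**Theorem 6.** *For $0<\xi\le1/2$, a $\xi$-optimal generalized flow can be found with high probability using $\mathrm{poly}(L')$ work and $\log\xi^{-1}\cdot\mathrm{polylog}(L')$ depth, where $L'=L+\log\xi^{-1}$.*

*Proof.* Represent the initial excesses by source arcs. Give every node a drain arc of profit zero, and give $t$ a second drain arc of profit one. Let the capacities of these drain arcs exceed any possible excess. All other profits are zero. The optimum profit equals the optimum flow value.

Let $Z$ be the set of nodes without supply routes, found by Lemma 1. No arc enters $Z$ from outside. Suppose $z\ge0$ is balanced on $Z$. Then $z$ is zero on every arc leaving $Z$. Otherwise its restriction to the arcs inside $Z$ would leave nonnegative excesses, one of them positive, and draining the others would give a supply route. So we may delete $Z$, and the remaining network is open. If $t\in Z$, the optimum is zero.

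Apply Lemma 1 with $r=1/u$, and set $y=\omega/\omega_t$. Drain arcs have nonpositive reduced profit, and every other arc has $u_ec_e^y\le2n/\omega_t$. Hence $\Phi(y)\le2nm/\omega_t$.

On the other hand, $z^t/(r\cdot z^t)$ respects the capacities and delivers at least $1/(2n\omega_t)$ to $t$. Thus $\Phi(y)\le4n^2m\,\mathrm{OPT}$. Apply Theorem 5 to $x=0$ and $y$, with error parameter $\xi/(4n^2m)$. ∎

### 7.2 Flows with a Budget

Approximating the least cost of an exactly maximum flow is P-complete even without gains [22]. We therefore fix a budget and approximate the value.

**Theorem 7.** *Suppose arcs have nonnegative rational costs and the total cost is limited by a positive budget. A flow within the budget, of value at least $1-\xi$ times the best such value, can be found with high probability using $\mathrm{poly}(L')$ work and $\log^2\xi^{-1}\cdot\mathrm{polylog}(L')$ depth.*

*Proof.* Scale the budget to one. Let $k_e$ be the costs and $F$ the optimum value. Replace $u_e$ by $\min(u_e,1/k_e)$, and construct the network and $y$ as in Theorem 6. The flow $z^t/(r\cdot z^t)$ now has cost at most one. So $\Delta=\Phi(y)$ satisfies $F\le\Delta\le4n^2mF$.

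Put $\varepsilon_0=\xi\Delta/(8n^2m)$. For $\nu\ge0$, replacing the profits by $c-\nu k$ does not increase $\Phi(y)$. Theorem 5 therefore gives a circulation with
$$c\cdot x-\nu\,k\cdot x\ge F-\nu-\varepsilon_0 .\tag{5}$$
For $\nu=\Delta$, the zero circulation satisfies (5). If the circulation found for $\nu=0$ is within the budget, we are done.

Otherwise bisect, keeping $\nu_1<\nu_2$ whose circulations have cost above one and at most one, respectively. Stop when $\nu_2-\nu_1\le\varepsilon_0$. Both circulations satisfy $c\cdot x-\nu_1k\cdot x\ge F-\nu_2-\varepsilon_0$. Their convex combination of cost exactly one has value at least $F-2\varepsilon_0\ge(1-\xi)F$. ∎

### 7.3 Two Nonzeros per Column

The next guarantee has the same form as that of [12]. It includes generalized minimum cost flow.

**Theorem 8.** *Consider a feasible program $\max\{c\cdot x:Ax=b,\ 0\le x\le u\}$ of size $L$. Suppose each column of $A$ has at most two nonzeros, of any signs, and all data are at most $W\ge2$ in absolute value. For $0<\varepsilon\le1$, with high probability we can find $0\le x\le u$ with*
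$$\|Ax-b\|_1\le\varepsilon,\qquad c\cdot x\ge\mathrm{OPT}-\varepsilon .$$
*With $L'=L+\log(W/\varepsilon)$, the work is $\mathrm{poly}(L')$ and the depth is $\log(W/\varepsilon)\cdot\mathrm{polylog}(L')$.*

*Proof.* Let $A$ have $n$ rows and $m$ columns, and fix the variables with zero columns optimally. For each row $v$, add slack columns $\pm\mathbf 1_v$ with capacity $mW^2+W+1$ and profit $-M$, where $M=(2mW^2+1)/\varepsilon$. An $\varepsilon$-optimal solution of the new program has $c\cdot x-M\|Ax-b\|_1\ge\mathrm{OPT}-\varepsilon$, which implies both conclusions.

Start from $x=0$, with the slacks absorbing $b$, and pass to the residual program. Its right side is zero, and its dual value at zero is at most $mW^2+MnW$.

We turn it into a network by Hochbaum's doubling [10]. Replace row $v$ by nodes $v^+$ and $v^-$. Replace a column $a\mathbf 1_v+a'\mathbf 1_w$ by the two arcs
$$|a|\mathbf 1_{v^{\operatorname{sgn}a}}-|a'|\mathbf 1_{w^{-\operatorname{sgn}a'}}\qquad\text{and}\qquad-|a|\mathbf 1_{v^{-\operatorname{sgn}a}}+|a'|\mathbf 1_{w^{\operatorname{sgn}a'}},$$
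omitting zero terms. Each arc gets the column's capacity and half its profit.

Copying a solution onto both arcs gives a circulation, and averaging the two arcs of a circulation gives a solution. Both maps preserve profit. The slack columns make the network open. Theorem 5, with $\xi=\varepsilon/(mW^2+MnW)$, completes the proof. ∎

## 8 Limits of Parallel Approximation

Our algorithms are deterministic except for the cut calls. Any NC algorithm for bipartite matching removes the randomness, and [6] gives deterministic versions with quasi-polynomial work. Conversely, a parallel approximation scheme must solve the matching problem.

**Corollary 1.** *With $\xi^{-1}$ given in unary, finding a $\xi$-optimal generalized flow is equivalent, under NC Turing reductions, to computing the size of a maximum bipartite matching.*

*Proof.* One direction follows from Theorems 1, 5 and 6. For the other, use the usual matching network with unit gains and $\xi=1/(2n)$, and round the value up. ∎

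Gains also make the exact problem hard when all numbers are small. This is in contrast to ordinary flows.

**Theorem 9.** *Computing the exact value of a generalized maximum flow is P-hard, even with unit capacities, gains $1/2$ and $2$, no flow-generating cycles, and a single initial excess of at most $m$. The same holds for finding a $\xi$-optimal flow when $\xi$ is given in binary.*

*Proof.* Ordinary maximum flow with binary capacities is P-hard [9]. Take an instance with $m_0$ arcs, and divide its capacities by a power $2^k$ exceeding all of them. Each capacity becomes a sum of distinct terms $2^{-j}$ with $j\ge1$.

Replace each term by a path of $j$ arcs of gain $2$ followed by $j$ arcs of gain $1/2$, all of unit capacity. This path has gain one and can transmit any amount up to $2^{-j}$, but no more. Give the source initial excess $m_0$.

The optimum is $2^{-k}$ times the original value, and every directed cycle has gain one. The optimum is a multiple of $2^{-k}$ and is at most $m_0$. It is therefore determined by any $\xi$-optimal flow with $\xi=2^{-k}/(2m_0)$. ∎

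Thus the factor $\log\xi^{-1}$ in Theorem 6 cannot be replaced by a polynomial in $\log\log\xi^{-1}$, unless every problem in P has a randomized algorithm with polynomial work and polylogarithmic depth.
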